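# In Wide BN–ReLU Networks with Fixed Scales, Gradient Explosion Offsets Itself by Erasing Depth

Claude

*Autonomous unpublished manuscript*

## Abstract

Networks with batch normalization (BN) and ReLU have exploding gradients at initialization, yet the explosion is observed to fade during training. We prove one mechanism for this and show that it costs the network its depth. We study fully connected networks of width $n$, depth $L$ and batch size $B$. The BN scales are fixed, and the BN shifts follow SGD without weight decay.

First, for a nearly orthonormal batch and a small BN regularizer, one step of rate $\eta$ permanently removes the ReLU nonlinearity from all but $O(\log(n/\eta))$ layers. This holds with high probability for depths up to exponential in $n$.

Second, we treat every learning rate schedule shared by the layers, at fixed depth and large width, for exponentially many steps on fresh Gaussian batches. Consider the steps at which the weights are within bounded Frobenius distance of initialization and no layer is nearly blocked. At all but $O(L)$ of them, the effective depth and the logarithm of the explosion factor are $O(1+\log(1/\eta_t)+L/B)$. Here learning rates are multiplied by the size of the output gradient. In this regime WarmUp postpones the loss of depth but does not prevent it.

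## 1 Introduction

Depth is useful because it composes many nonlinear maps. In a network with BN (Ioffe and Szegedy, 2015) and ReLU, each of these maps also multiplies the gradient variance by about $\pi/(\pi-1)$ at initialization (Philipp et al., 2017; Yang et al., 2019; Luther and Seung, 2019).

Paik and Choi (2023) observed that this explosion is temporary. They computed its rate as a function of the mean–standard deviation ratio, and listed factors that could offset it, including pseudo-linear activations and correlation between activations. They also hypothesized that a long enough WarmUp overcomes any degree of instability.

These calculations treat the weights as independent of the other parameters, which is false after the first update. They do not tell us whether training must end the explosion, how long this takes, or what network remains.

This paper answers these questions for networks with fixed scales and trained shifts. A large gradient pushes a shift to a value at which its neuron is always on or always off, and the shift never returns. Each neuron can therefore receive such a gradient only once. The main work is to show that, for wide networks on Gaussian inputs with weights near initialization, an exploding network keeps delivering such gradients whatever it has learned.

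## 2 How Gradient Explosion Erases Depth

Fix $B\ge16$, $L\ge3$ and a BN regularizer $\varepsilon\in(0,1]$. Let $H=I-\mathbf 1\mathbf 1^\top/B$ and $V=\mathbf 1^\perp\subset\mathbb R^B$. For a neuron with centered pre-activations $z\in V$ and shift $\beta$, put

$$s=\sqrt{\|z\|^2/B+\varepsilon},\qquad y=z/s,\qquad \psi_\beta(z)=H\,\mathrm{ReLU}(y+\beta\mathbf 1).$$

Its gates are $m_b=1\{y_b+\beta>0\}$. With $D=\mathrm{diag}(m)$, its backward Jacobian is

$$J=s^{-1}(H-yy^\top/B)D,\qquad \|J\|\le\varepsilon^{-1/2}.$$

This includes the gradient through the batch statistics.

For a batch $X\in\mathbb R^{d\times B}$, set $\Psi^0=XH$ and $Z^l=W^l\Psi^{l-1}$. Row $i$ of $\Psi^l$ is $\psi_{\beta_i^l}(z_i^l)$. Centering the activations changes nothing, since the next BN removes their mean. The last layer has no shift, and the output is $f=n^{-1}\sum_i v_i\mathrm{ReLU}(y_i^L)$ with fixed signs $v_i$. Initially the shifts are zero and the weights $W_0^l$ have independent $N(0,1/\text{fan-in})$ entries.

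Let $\chi\in\mathbb R^B$ be the gradient of the loss with respect to $f$. The loss and labels are arbitrary. Write $J\cdot G$ for the matrix with rows $J_ig_i$, and $|G|=\|G\|_F/\sqrt n$. The backpropagated gradients, multiplied by $n$, are

$$G^L=v\chi^\top,\qquad \Delta^l=J^l\cdot G^l,\qquad G^{l-1}=(W^l)^\top\Delta^l.\tag{1}$$

The shifts in layers $l<L$ follow SGD:

$$\beta_i^l\leftarrow\beta_i^l-\eta_t\langle m_i^l,g_i^l\rangle.\tag{2}$$

This is the maximal-update scaling of Yang and Hu (2021). The weights may be updated by any rule. Call a neuron **saturated** if $|\beta|\ge\sqrt B$.

**Lemma 2.1.** *For all weights and all batches of size $B$, a saturated neuron has all gates open or all gates closed. Under (2), it stays saturated forever.*

*Proof.* Since $|y_b|<\sqrt B$, we have $m\in\{0,\mathbf 1\}$. The rows of $\Delta^{l+1}$ lie in $V$, so those of $G^l$ do too. Hence $\langle m,g\rangle=0$. ∎

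**Theorem 2.2.** *For each $B\ge16$ there are $\varepsilon_0,r_0>0$ with the following property. Let $\varepsilon\le\varepsilon_0$, and let the first batch satisfy $\|HX^\top XH/d-H\|_F\le r_0$. Take a first step of rate $\eta>0$, and let $\delta\in(0,1)$. With probability at least $1-\delta-CLe^{-cn}$, every neuron in every layer*

$$l\le L-C\log\Big(2+\frac{n}{\delta\eta\|\chi\|}\Big)$$

*is saturated at all later times, whatever the later data, rates and weights. The constants $c,C>0$ depend only on $B$ and $\varepsilon$.*

*Proof.* See Appendix A.2. ∎

Given their batch statistics, these layers compute an affine map for the rest of training. Other width scalings change $\eta$ by a power of $n$, which affects only $C$.

A small initial learning rate avoids this first step, so we now consider whole schedules. From here on, $d=n$ and each batch has fresh independent $N(0,1)$ entries.

Given the shifts, let $q_1=1$. Let $\mathbb E_l$ average over a uniformly chosen neuron of layer $l$ and over $z\sim N(0,q_lH)$. For $l<L$, define

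$$q_{l+1}=\frac{\mathbb E_l\|\psi_\beta(z)\|^2}{B-1},\quad
\kappa_l=\frac{\mathbb E_l\|JH\|_F^2}{B-1},\quad
\Lambda_l=\frac{q_l\kappa_l}{q_{l+1}},\quad
\nu_l=\mathbb E_l\,1\{m_1\ne m_2\}.$$

The ratio $\Lambda_l$ is the finite-batch counterpart of the rate $C(R)$ of Paik and Choi. Set

$$\Gamma_l=\prod_{l<j<L}\Lambda_j,\qquad \Gamma=\Gamma_0,\qquad N=2\sum_{l<L}\nu_l.$$

We call $\Gamma$ the **explosion factor** and $N$ the **effective depth**. At initialization, $\Lambda_l\to\pi/(\pi-1)$ and $2\nu_l\to1$ as $B\to\infty$. A saturated layer contributes nothing to $N$.

**Proposition 2.3.** *If $q_l,q_{l+1}>0$, then $\Lambda_l\ge1$ and, for an absolute constant $C$,*

$$\nu_l\le C\Big(\log\Lambda_l+\frac1B\Big),\qquad
\log\Lambda_l\le\frac{C}{q_{l+1}}\Big(\nu_l+\frac1B\Big).$$

*Proof.* See Appendix A.3. ∎

Fix any $K>0$ and $q_0\in(0,1]$. A state, meaning a choice of weights and shifts, is **regular** if

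$$\|W^l-W_0^l\|_F\le K\quad\text{and}\quad q_l\ge q_0\qquad(1\le l\le L).$$

The first condition always holds if only the shifts are trained. For a suitable $K$, it also holds with high probability for any bounded number of maximal-update SGD steps with bounded $\eta_t\|\chi_t\|$, since the weight update is $-\eta_t\Delta^l(\Psi^{l-1})^\top/n$. The second condition says that no layer is nearly blocked. For small $\varepsilon$, the initial state is regular with $q_0=1/4$.

The next theorem extends the explosion formula to all regular states at once, including states chosen with full knowledge of $W_0$.

**Theorem 2.4.** *Fix $B,L,\varepsilon,K,q_0$ and $\tau>0$. There are $c>0$ and $c_1=c_1(B,\varepsilon,q_0)>0$ such that, for large $n$, the initialization has the following property with probability at least $1-e^{-cn}$. In every regular state, with probability at least $1-e^{-cn}$ over a fresh batch and probe:*

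*(a) In each layer $l<L$, the fraction of neurons with $m_1\ne m_2$ is within $\tau$ of $\nu_l$. If $G^{L-1}$ is replaced by a probe with independent $N(0,H)$ rows, then $|\Delta^1|^2/(B-1)$ is within $\tau$ of $q_L\Gamma$.*

*(b) For every $\chi$ and every $l<L$, the true gradient (1) satisfies*

$$|\langle m_i^l,g_i^l\rangle|\ge c_1\|\chi\|\sqrt{\Gamma_l}$$

*for at least $n(\nu_l/4-\tau)$ neurons $i$.*

*Proof.* See Appendix A.4. ∎

Write $\Gamma(t)$ and $N(t)$ for the values before step $t$.

**Theorem 2.5.** *Fix $B,L,\varepsilon,K,q_0$. There are $c>0$ and $C_1=C_1(B,\varepsilon,q_0)$ such that the following holds for large $n$. Train on fresh Gaussian batches, using (2) with any rates $\eta_t\ge0$ and any rule for the weights. Let $\mathcal R$ be the set of steps $t\le e^{cn}$ at which the state is regular, and put*

$$u_t=2\log_+\frac{C_1}{\eta_t\|\chi_t\|}.$$

*With probability at least $1-e^{-cn}$,*

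$$\sum_{t\in\mathcal R}\Big[\log\Gamma(t)-u_t-\frac C{q_0}\Big(1+\frac LB\Big)\Big]_+\le\frac{CL}{q_0},\tag{3}$$

$$\sum_{t\in\mathcal R}\Big[N(t)-C\Big(u_t+1+\frac LB\Big)\Big]_+\le8L.\tag{4}$$

*Here $C$ is an absolute constant.*

*Proof.* See Appendix A.5. ∎

**Remark 2.6.** The right-hand sides do not grow with the length of training. By (3), at all but $L$ steps of $\mathcal R$,

$$\sqrt{\Gamma(t)}\le\max\Big(1,\frac{C_1}{\eta_t\|\chi_t\|}\Big)\,e^{C(1+L/B)/q_0}.$$

Thus the learning rate sets how much explosion can survive. A residual factor $e^{O(L/B)}$ is to be expected, because even a linear BN network with $\varepsilon=0$ has variance rate $(B-2)/(B-3)$ (Yang et al., 2019).

### 2.1 Why WarmUp Does Not Preserve Depth

**Corollary 2.7.** *On the event of Theorem 2.5, let $N_0\ge4C(1+L/B)$. With at most $16L/N_0$ exceptions, every step $t\in\mathcal R$ with $N(t)\ge N_0$ has*

$$\eta_t\|\chi_t\|\le C_1e^{-N_0/(8C)}.$$

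*Proof.* Every exception has $u_t\le N_0/(4C)$, so it contributes at least $N_0/2$ to (4). ∎

For large $B$ and $L$, take $N_0=L/2$. There are then at most 32 steps in $\mathcal R$ at which the network has half of its depth and $\eta_t\|\chi_t\|$ is not exponentially small in $L$. This count does not depend on the shape of the WarmUp, or on its length up to $e^{cn}$.

## 3 Previous Explanations

Philipp et al. (2017) described pseudo-linearity and argued that exploding gradients limit effective depth. Their argument assumes that the explosion persists and that updates must remain small. Here the updates may have any size, and the change in the explosion is a conclusion.

Yang et al. (2019) derived the finite-batch rate at initialization and showed that more linear activations lower it. They also observed that gradient scales equilibrate after one step. We use their fixed-point calculation in Theorem 2.2. Arora et al. (2019) and Mehmeti-Göpel and Wand (2024) studied how growing weight norms adjust effective learning rates. When $\varepsilon=0$, rescaling weights leaves the Jacobians between normalized activations unchanged. Meterez et al. (2024) bounded gradients at initialization for linear BN networks with orthogonal weights. Soleymani et al. (2026) constructed weights with exponentially large Lipschitz constants. To our knowledge, no earlier theorem bounds the BN–ReLU explosion factor along a training run.

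Paik and Choi (2023) found correlation between activations to be the main offsetting factor in their experiments. Their supporting calculation gives $\pi/(\pi+1)$ for perfectly correlated inputs, but it sets $\mathbb E[\hat\mu_j(P_j+N_j)]$ to zero. In their notation this term equals $\sqrt{2\pi}\,\mathbb E\hat\mu_j^2$. Restoring it gives $\pi/(\pi-1)$ again, so that calculation does not explain why the explosion ends.

Neuron death has been modeled as absorption of a random walk (Dufort-Labbé et al., 2024), and linearized units have been observed in trained networks (Lyle et al., 2024). Lemma 2.1 combines this picture with the familiar fact that BN cancels a preceding bias.

## 4 What a Solution Must Do

Corollary 2.7 concerns a rate shared by all layers. Layer-wise methods such as LARS (You et al., 2017) and LALC (Paik and Choi, 2023) fall outside it when they are applied to the shifts. If a method keeps the root mean square shift of a layer below $b$, at most a fraction $b^2/B$ of that layer is saturated.

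Such a method must still work with an exploding network. Proposition 2.3 gives $\log\Gamma\ge cN-L/B$, and Theorem 2.4 shows that $\Gamma$ describes the actual network in every regular state. For large batches, no optimizer can make a regular state both deep and free of explosion. On Gaussian inputs, any remedy based on correlation between activations must therefore leave the regular set.

## 5 Discussion

We have shown that gradient explosion can end itself by permanently removing the nonlinearity that causes it. The results have four main limits.

- Fixed scales and the absence of weight decay on the shifts are needed for Lemma 2.1. A positive scale before ReLU is redundant for representation, but training it changes the dynamics. Freely trained scales are not covered, so the results do not contradict the experiments of Paik and Choi.
- Theorem 2.5 does not assert that a run stays regular. Blocking a layer and moving the weights far are the remaining alternatives.
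- The factor $\Gamma$ measures the growth of a gradient independent of the input. It does not bound the largest singular value of the Jacobian.
- Theorems 2.4 and 2.5 use Gaussian inputs and a width that is large in terms of the depth. Structured inputs, convolutions and residual connections remain open.

## A Appendix

### A.1 Gaussian tools

We use Gaussian conditioning (Bayati and Montanari, 2011; Bolthausen, 2014). Suppose the initial matrices are queried adaptively through products $W_0u$ and $W_0^\top w$. For each matrix, let $Q'$ and $Q$ project onto the orthogonal complements of the queried $u$'s and $w$'s.

The answers determine $M=W_0-QW_0Q'$. Given the answers, the matrices are independent, and each is distributed as $M+Q\widetilde WQ'$ with $\widetilde W$ a fresh copy. The next queries can therefore be written

$$W_0\Psi=M\Psi+Q\,\Xi\,(\Psi^\top Q'\Psi/n)^{1/2},\qquad
W_0^\top\Delta=M^\top\Delta+Q'\,\Xi\,(\Delta^\top Q\Delta/n)^{1/2}.\tag{5}$$

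Here and below, $\Xi$ is a fresh standard Gaussian $n\times B$ matrix, on an enlarged probability space if necessary.

**Lemma A.1.** *Fix $n\times B$ matrices $R,A$, matrices $J_i$ with $\|J_i\|\le\varepsilon^{-1/2}$, and a matrix $S$ with $\|S\|\le1$. Fix $\Pi\succeq0$ of trace $p$, and orthogonal projections $Q,Q'$ of corank at most $r$. Put*

$$\Delta=J\cdot(R+Q'\Xi\Pi^{1/2})+A.$$

*For $t>0$ and $n\ge n_0(r,t,\varepsilon)$, with probability at least $1-e^{-\varepsilon t^2n/8}$,*

$$|Q\Delta S|\ge\Big(\frac1n\sum_i\|S^\top J_i\Pi^{1/2}\|_F^2\Big)^{1/2}-t\sqrt p.$$

*Proof.* The second moment of $|Q\Delta S|$ is at least its value for $R=A=0$. In that case, deleting $Q'$ and then $Q$ changes the root mean square by at most $2\sqrt{rp/(\varepsilon n)}$ and gives the first term on the right. As a function of $\Xi$, the quantity $|Q\Delta S|$ is $\sqrt{p/(\varepsilon n)}$-Lipschitz. The Gaussian Poincaré and concentration inequalities finish the proof. ∎

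We also use the following consequence of Bernstein's inequality and a net argument. Let $Y$ be an $n\times B$ matrix with independent, centered, uniformly subgaussian rows, and let $P$ be a fixed orthogonal projection of rank at most $r$. For $n\ge n_0(r,t)$,

$$\|Y^\top Y/n-\mathbb EY^\top Y/n\|\le t,\qquad |PY|\le t\tag{6}$$

with probability at least $1-e^{-c(t)n}$. The exponent does not depend on $r$, because the size of the net does not depend on $n$.

### A.2 Proof of Theorem 2.2

For $\Sigma$ positive definite on $V$, let

$$F_\varepsilon(\Sigma)=\mathbb E\,\psi_0(z)\psi_0(z)^\top,\qquad z\sim N(0,\Sigma).$$

We use three facts about $\varepsilon=0$ from Yang et al. (2019, Theorems 3.5–3.7 and 3.10). All three are evaluations of Gaussian integrals.

- The scale-invariant map $F_0$ has a fixed point $q_*H$ with $q_*>0$.
- Its derivative there is self-adjoint, with eigenvalues in $[0,1)$.
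- At this point, $\mathbb E\|Jg\|^2\ge\frac\pi{\pi-1}\|g\|^2$ for $g\in V$.

Choose a small closed Frobenius ball $\mathcal B$ about $q_*H$ that $F_0$ maps into a strictly smaller concentric ball. By bounded convergence, for small $\varepsilon$ the map $F_\varepsilon$ sends $\mathcal B\cup q_*^{-1}\mathcal B$ into a strictly smaller ball too. Choose $r_0$ so that the input covariance lies in $q_*^{-1}\mathcal B$.

By Fatou's lemma and compactness, we may take $\mathcal B$ and $\varepsilon_0$ so small that, for $\Sigma\in\mathcal B$,

$$\mathbb E\|Jg\|^2\ge1.4\|g\|^2\qquad(g\in V).\tag{7}$$

For every fixed nonconstant $\mu\in\{0,1\}^B$ we also have

$$\mathbb E(\mu^\top Jg)^2\ge c\|g\|^2\qquad(g\in\mathbb R^B).\tag{8}$$

Indeed, suppose $\mu^\top Jg=0$ almost surely. Let $z\to0$ within the open cone where only gate $b$ is open. This gives $(H\mu)_bg_b=0$. No coordinate of $H\mu$ vanishes, so $g=0$. Compactness yields (8).

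Given the earlier layers, the rows of $Z^l$ are independent Gaussians with covariance $(\Psi^{l-1})^\top\Psi^{l-1}/n$ for $l\ge2$. Both $\psi_0$ and $J$ are bounded. By Hoeffding's inequality, outside an event of probability $CLe^{-cn}$, all these covariances lie in $\mathcal B$. Moreover, the empirical versions of (7) and (8) hold in all layers $l\ge2$, with constants $1.3$ and $c/2$.

Condition on such a forward pass and on the labels. Then $\chi$ is fixed and $|\Delta^L|\ge c\|\chi\|$. By (5),

$$G^l=R^l+Q'\Xi\big((\Delta^{l+1})^\top\Delta^{l+1}/n\big)^{1/2},$$

where $R^l$ is already determined and $Q'$ projects off the columns of $\Psi^l$. Apply Lemma A.1 with $S=I$ and with each $S=\mu/\sqrt B$. Outside a further event of probability $CLe^{-cn}$,

$$|\Delta^l|\ge1.1|\Delta^{l+1}|,\qquad |\Delta^l\mu|\ge c|\Delta^{l+1}|\qquad(2\le l<L).\tag{9}$$

The rows of $\Psi^l$ are bounded and their empirical covariance lies in $\mathcal B$, so $Q'_{ii}\ge1-C/n$. At zero shift, every gate vector is almost surely nonconstant.

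Let $l\le L-2$, and condition on a backward pass above layer $l$ that satisfies (9). Then $\langle m_i^l,g_i^l\rangle$ is Gaussian with standard deviation

$$\sqrt{Q'_{ii}}\,|\Delta^{l+1}m_i^l|\ge c\|\chi\|\,1.1^{L-l}.$$

Whatever its mean, the neuron remains unsaturated with probability at most $C\,1.1^{-(L-l)}/(\eta\|\chi\|)$. Summing over all neurons in layers $l\le L-k$ gives $Cn\,1.1^{-k}/(\eta\|\chi\|)$. This is at most $\delta$ for the stated number $k$ of layers. Lemma 2.1 gives permanence. ∎

### A.3 Proof of Proposition 2.3

Consider one neuron with $z\sim N(0,qH)$, and let $\nu=\mathbb P(m_1\ne m_2)$. The vector $\mathbb E\psi_\beta$ is permutation invariant and lies in $V$, so it is zero.

Expand $\psi_\beta=\sum_{j\ge1}\psi_{[j]}$ in Hermite components. For a random matrix, write $\mathrm{Var}(A)=\mathbb E\|A-\mathbb EA\|_F^2$. Then

$$\mathcal D:=q\,\mathbb E\|\nabla\psi_\beta\|_F^2-\mathbb E\|\psi_\beta\|^2=\sum_{j\ge2}(j-1)\,\mathbb E\|\psi_{[j]}\|^2,$$

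while $q\,\mathrm{Var}(\nabla\psi_\beta)=\sum_{j\ge2}j\,\mathbb E\|\psi_{[j]}\|^2$. Hence

$$\tfrac12q\,\mathrm{Var}(\nabla\psi_\beta)\le\mathcal D\le q\,\mathrm{Var}(\nabla\psi_\beta).\tag{10}$$

Put $s_0^2=q+\varepsilon$, $a=q/s_0^2$ and $w=\|z\|^2/(Bq)$. The variable $Bw$ is chi-squared with $B-1$ degrees of freedom, and $s^2/s_0^2$ lies between $w$ and $1$. Therefore $s_0/s-1$ and $\log(s/s_0)$ have second moments at most $C/B$. Since $\nabla\psi_\beta=HJ^\top$,

$$\mathbb E\|s_0\nabla\psi_\beta-HDH\|_F^2\le\mathbb E\big(\sqrt B\,|s_0/s-1|+1\big)^2\le C.\tag{11}$$

Let $\bar m=B^{-1}\sum_bm_b$. We have $(HDH)_{bb}=(1-2/B)m_b+\bar m/B$. Comparing two diagonal entries gives

$$\mathrm{Var}(HDH)\ge\tfrac B4(1-2/B)^2\nu\ge B\nu/6.$$

In the other direction,

$$\mathrm{Var}(HDH)\le B\,\mathrm{Var}(m_1)=\tfrac{B-1}2\nu+B\,\mathrm{Var}(\bar m).$$

To bound the last term, write $z=\sqrt qH\zeta$ with $\zeta$ standard Gaussian, and put $t_0=-\beta s_0/\sqrt q$. Gate $b$ is open exactly when $\zeta_b>\bar\zeta+t_0s/s_0$. Let $\Phi$ be the normal distribution function and $\Phi_B$ the empirical distribution function of $\zeta$. Since $\Phi'(u)\le1$ and $|u\Phi'(u)|\le1$,

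$$|\bar m-1+\Phi(t_0)|\le\|\Phi_B-\Phi\|_\infty+|\bar\zeta|+|\log(s/s_0)|.$$

Each term has second moment at most $C/B$, the first by the Dvoretzky–Kiefer–Wolfowitz inequality. So $\mathrm{Var}(\bar m)\le C/B$.

Combining these bounds with (10) and (11),

$$a\,(cB\nu-C)_+\le\mathcal D\le Ca\,(B\nu+1).$$

The average of $\mathcal D$ over layer $l$ equals $(B-1)q_{l+1}(\Lambda_l-1)$. Also $\|\psi_\beta\|\le\|y\|$, so Jensen's inequality gives $q_{l+1}\le2a\le2$. Thus

$$c\,(\nu_l-C/B)_+\le\Lambda_l-1\le C(\nu_l+1/B)/q_{l+1}.$$

Since $\nu_l\le1$, the proposition follows. ∎

### A.4 Proof of Theorem 2.4

For one state, the failure probability will be $e^{-cn}$. This is too large for a union bound over $e^{Cn}$ states. We amplify it by testing each state on many batches, as in the multi-instance arguments used against advice in cryptography (Chung et al., 2020).

We may assume $\|W_0^l\|\le3$ for all $l$, which fails with exponentially small probability. Then every matrix $M$ in (5) has norm at most $6$. To keep the conditional laws Gaussian, we do not condition on this event. Instead, we stop querying, and record no failure, if some $\|M\|$ exceeds $6$.

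Constants $C$ may depend on $B,L,\varepsilon,K,q_0$. We choose $\rho$ small in terms of these and $\tau$, and then $\sigma$ small in terms of $\rho$.

**Step 1: cells.** Clipping the shifts to $[-\sqrt B,\sqrt B]$ changes no quantity in the theorem. A matrix of Frobenius norm at most $K$ is within $\sigma$, in operator norm, of one of rank at most $K^2/\sigma^2$.

We can therefore divide the regular pairs $(\beta,E=W-W_0)$ into at most $e^{C(\sigma)n}$ deterministic cells. Each cell has a regular reference point $(\beta^\circ,E^\circ)$ such that, in every layer,

$$\mathrm{rank}\,E^\circ\le K^2/\sigma^2,\qquad
\|\beta-\beta^\circ\|_\infty\le\sigma,\qquad
\|E-E^\circ\|\le2\sigma.$$

Since $y_b$ has no atoms, the one-neuron expectations are uniformly continuous in $(q,\beta)\in[q_0,2]\times[-\sqrt B,\sqrt B]$. So $q_l,\kappa_l,\nu_l,\Gamma_l$ vary arbitrarily little over a cell when $\sigma$ is small. Below they are evaluated at $\beta^\circ$.

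In Steps 2–4, fix a cell and condition on at most $r$ earlier queries to each matrix. **No exponent below depends on $r$**, provided $n$ is large in terms of $r$.

**Step 2: the forward pass.** Run the reference network on a fresh batch. Using the Gaussian matrices in (5), define $Z^{\circ l}=\sqrt{q_l}\,\Xi^lH$.

The matrices $XH$ and $\psi_{\beta^\circ}(Z^{\circ l})$ have independent, centered, subgaussian rows. Their average covariances are $H$ and $q_{l+1}H$, by permutation symmetry. By (6), their empirical covariances are close to these values, and their images under $M+E^\circ$ and $I-Q'$ are small. So is $(I-Q)\Xi$.

The map $\psi$ is Lipschitz, and the matrix square root is $\frac12$-Hölder. Thus (5) turns an error $t\le1$ in one layer into an error at most $C\sqrt t$ in the next. With a small enough tolerance in (6), we get $|Z^l-Z^{\circ l}|\le\sigma$ for all $l$.

Let $y^\circ,m^\circ,J^\circ$ be computed from $(Z^\circ,\beta^\circ)$. By Hoeffding's inequality, the layer averages of the following are within $\sigma$ of their expectations:

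- the matrices $HJ^{\circ\top}J^\circ H$ and $J^\circ HJ^{\circ\top}$, whose expected averages are $\kappa_lH$;
- the indicator of each gate pattern;
- the indicator that $\min_b|y_b^\circ+\beta^\circ|\le\sigma^{1/4}$.

Let $\mathcal F$ be the event that all these estimates hold. It fails with probability at most $e^{-c_2n}$.

On $\mathcal F$, every state in the cell has $|Z^l-Z^{\circ l}|\le C\sigma$. So all but $C\sigma n$ rows differ by at most $\sqrt\sigma$. The expectation of the last indicator tends to zero uniformly as $\sigma\to0$. For small $\sigma$, every state in the cell therefore satisfies

$$m_i=m_i^\circ\ \text{ and }\ \|J_i-J_i^\circ\|\le\rho\quad\text{for all but $\rho n$ neurons in each layer.}\tag{12}$$

This gives the first assertion of (a).

**Step 3: the true gradient.** By linearity, take $\|\chi\|=1$. The gradient may concentrate on the exceptional neurons in (12), so we treat their contribution as an arbitrary sparse error. Consider the recursion

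$$G^{\circ L}=v\chi^\top,\qquad
\Delta^{\circ l}=J^{\circ l}\cdot G^{\circ l}+A^l,\qquad
G^{\circ\,l-1}=(W_0^l+E^{\circ l})^\top\Delta^{\circ l}.\tag{13}$$

Here $A^l$ has at most $\rho n$ nonzero rows, all in $V$, and $|A^l|\le C$. The tuples $(\chi,A^1,\dots,A^L)$ have a deterministic $\rho$-net $\mathcal A$ with at most $\exp(C\rho\log(1/\rho)n)$ points.

For a true backward pass, let $A^l$ have rows $(J_i-J_i^\circ)g_i$ on the exceptional neurons and zero elsewhere. All operators in (1) and (13) are bounded. Hence, on $\mathcal F$, every true backward pass in the cell is within $C\rho$ of (13) for some point of $\mathcal A$.

Fix a point of $\mathcal A$, and put $p_l=|Q^l\Delta^{\circ l}|^2$. At zero shift, $J\chi$ is not almost surely constant. Indeed, it tends to zero as $\|z\|\to\infty$, and it is not almost surely zero by the argument for (8). By compactness, its variance is at least some $2c_0(B,\varepsilon,q_0)>0$. Thus $\mathbb Ep_L\ge2c_0(1-r/n)$.

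The quantity $\sqrt{np_L}$ is a convex 1-Lipschitz function of the independent bounded vectors $v_iJ_i^\circ\chi$. Such functions have dimension-free subgaussian tails (Talagrand, 1995). So $p_L\ge c_0$, except with exponentially small probability.

For $l<L$, equation (5) gives

$$G^{\circ l}=R+Q'\Xi\Pi^{1/2},\qquad \mathrm{tr}\,\Pi=p_{l+1},$$

where $R$ and $\Pi$ are already determined and $\Pi$ is supported on $V$. We have $\kappa_l\ge q_0/2$, since $\Lambda_l\ge1$. On $\mathcal F$, Lemma A.1 therefore gives $p_l\ge2^{-1/L}\kappa_lp_{l+1}$, except with exponentially small probability. Consequently

$$p_{l+1}\ge\frac{c_0}2\prod_{l<j<L}\kappa_j=\frac{c_0}2\,\frac{q_L}{q_{l+1}}\,\Gamma_l\ge\frac{c_0q_0}4\,\Gamma_l.\tag{14}$$

The average of $(e_a-e_b)(e_a-e_b)^\top$ over pairs $a\ne b$ is $2H/(B-1)$. So some pair satisfies $\|\Pi^{1/2}(e_a-e_b)\|^2\ge2p_{l+1}/B$. If $m_a\ne m_b$, then either $m$ or the pattern with these two gates exchanged satisfies

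$$\|\Pi^{1/2}m\|\ge\omega:=\sqrt{p_{l+1}/(2B)}.$$

The expected pattern frequencies are exchangeable. On $\mathcal F$, at least $n(\nu_l/2-2^B\sigma)$ neurons therefore have such a pattern.

If $Q'$ is replaced by $I$, the values $\langle m_i^\circ,g_i^\circ\rangle$ of these neurons are conditionally independent Gaussians with standard deviation at least $\omega$. Each exceeds $\omega/2$ in absolute value with probability more than $1/2$, whatever its mean. By (6), restoring $Q'$ changes at most $\tau n/8$ of them by more than $\omega/4$. Hoeffding's inequality and (14) give

$$\#\big\{i:|\langle m_i^\circ,g_i^\circ\rangle|\ge3c_1\sqrt{\Gamma_l}\big\}\ge n(\nu_l/4-\tau/2)\tag{15}$$

for a suitable $c_1(B,\varepsilon,q_0)>0$.

The probability that $\mathcal F$ holds and (15) fails in some layer is at most $e^{-c_3n}$. The tolerances used for this bound do not involve $\rho$ or $\sigma$, so neither does $c_3$. Choose $\rho$ so that $\mathcal A$ has at most $e^{c_3n/2}$ points.

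If (15) holds for every point of $\mathcal A$, then (b) holds throughout the cell. Indeed, $\Gamma_l\ge1$, and passing to the true gates and gradients changes at most $(\rho+C\rho^2)n$ of the inner products by more than $c_1$.

**Step 4: the probe.** Run (13) from the probe, with $A=0$. Put $a_l=\prod_{l<j<L}\kappa_j$. Suppose $G^{\circ l}$ is within $t\le1$ of $\sqrt{a_l}\,\Xi H$, as it is with $t=0$ when $l=L-1$.

Given everything exposed before $\Xi$, the matrix $J^\circ\cdot(\Xi H)$ has independent, centered, subgaussian rows. On $\mathcal F$, (6) shows that its empirical covariance is within $2\sigma$ of $\kappa_lH$. Its images under $(M+E^\circ)^\top$ and $I-Q$ have size at most $C\sigma$. By (5), $G^{\circ\,l-1}$ is within $C\sqrt{t+\sigma}$ of $\sqrt{a_{l-1}}\,\Xi'H$. For small $\sigma$, all these errors are below $\rho$.

By a union bound, with exponentially high probability any $\rho n$ rows of each $\Xi$ have total squared norm at most $C\rho\log(1/\rho)n$. By (12), passing to any state in the cell changes the probe gradients by at most $C\sqrt{\rho\log(1/\rho)}$. Since $\prod_{l<L}\kappa_l=q_L\Gamma$, this proves (a) throughout the cell.

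**Step 5: amplification.** Call a batch, together with its probe, bad for a cell if (a) or (b) fails for some state in that cell. When all $\|W_0^l\|\le3$, a bad batch causes one of the following:

- failure of $\mathcal F$;
- failure of Step 4, on $\mathcal F$;
- failure of (15) for one point of $\mathcal A$, on $\mathcal F$.

Each of these events is decided by at most $2B$ queries to each matrix and the auxiliary Gaussian variables. The bounds on their conditional probabilities sum to at most $e^{-c_4n}$, with $c_4$ independent of $r$.

Draw $k$ independent batches. Specify one failure event for each batch, and expose these events in turn, using Steps 2–4 with $r=2Bk$. Summing over the specifications gives

$$\mathbb E\Big[1\{\max_l\|W_0^l\|\le3\}\;\mathbb P(\text{bad}\mid W_0)^k\Big]\le e^{-c_4nk}.$$

By Markov's inequality, the probability that the norms are at most $3$ and $\mathbb P(\text{bad}\mid W_0)>e^{-c_4n/2}$ is at most $e^{-c_4nk/2}$. Choose the constant $k$ so that $c_4k/2>C(\sigma)+1$. A union bound over the cells proves the theorem. ∎

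### A.5 Proof of Theorem 2.5

Apply Theorem 2.4 with $\tau=1/(4B)$. Each batch is independent of the initialization and the current state. After decreasing $c$, a union bound shows that part (b) holds at every $t\in\mathcal R$ with probability at least $1-e^{-cn}$.

Set $C_1=2\sqrt B/c_1$ and

$$I_t=\{1\le l<L:\log\Gamma_l(t)\ge u_t\},\qquad
S_t=\sum_{l\in I_t}\big(\nu_l(t)-1/B\big)_+.$$

By (b), step $t\in\mathcal R$ moves at least $nS_t/4$ shifts by at least $2\sqrt B$. These neurons were unsaturated, since their gradients are nonzero, and they are saturated afterwards. By Lemma 2.1 this happens at most once to each neuron. Hence

$$\sum_{t\in\mathcal R}S_t\le4L.\tag{16}$$

Since $\Lambda_l\ge1$, the set $I_t$ is an initial segment of the layers. If some layer $l<L$ lies outside it, let $l_0$ be the lowest one. Then $\sum_{l_0<l<L}\log\Lambda_l<u_t$.

Apply Proposition 2.3 separately to $I_t$, to $l_0$, and to the layers above $l_0$. This gives

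$$\log\Gamma(t)\le u_t+\frac C{q_0}\Big(1+\frac LB+S_t\Big),\qquad
N(t)\le2S_t+C\Big(u_t+1+\frac LB\Big).$$

Summing over $t\in\mathcal R$ and using (16) proves (3) and (4). ∎
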